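\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{The Second-Order Cost of Clustering and Distribution Matching with Bandit Feedback on Large and Continuous Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yavas, Huang, Tan, and Scarlett showed that clustering and distribution matching with bandit feedback can be solved on a fixed finite alphabet with $(L+O(L^{3/4}\sqrt{\log L}))/T^*$ pulls on average. Here $L=\log\frac1\delta$, $\delta$ is the error probability, and $T^*$ is the optimal information rate. We remove the restriction on the alphabet and determine what a rich alphabet costs. For every problem in their framework and every $\delta\le\frac12$, our algorithm has a remainder of order $\sqrt L$ plus the redundancy of a predictor for a single arm. The remainder is $O(\sqrt L+k\log(eL/k))$ on $k\le L$ letters, and $O(\sqrt L+L^{d/(2\beta+d)})$ for $\beta$-H\"older densities on $[0,1]^d$ that are bounded away from zero. For $N$-ary clustering of $K$ arms with $3\le N<K$, we prove that both rates are minimax optimal. For every problem, we prove that the H\"older rate is minimax optimal when $\beta\le d/2$, and that the first-order limit $L/T^*$ is uniformly attainable if and only if $k=o(L)$.
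\end{abstract}

\section{Introduction}
In pure exploration, a learner chooses which of $K$ unknown distributions (arms) to sample, and stops once it can answer a question about them with error probability at most $\delta$. The theory originates with Chernoff \cite{chernoff}. In many parametric models, the smallest average number of pulls is known to first order as $\delta\to0$ \cite{gk}.

Clustering questions ask which arms have the same distribution \cite{yang,odd,yhts}. They make sense without a parametric model, and the outcomes are often items from a large catalogue or continuous measurements. The learner must then also learn which features of an outcome distinguish the arms. A first-order result for a fixed instance hides this cost, which is the subject of this paper.

\subsection{Problem Setting}
We use the framework of Yavas et al.\ \cite{yhts}. A hypothesis lists disjoint clusters of arms and asserts that the arms within each cluster are identically distributed. A problem is a list of competing hypotheses. Three examples from \cite{yhts} are the following.
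\begin{enumerate}
\item \emph{Matching pairs:} find, for each of several designated arms, the other arm that shares its distribution.
\item \emph{Odd arm identification:} find the one arm that differs from all the others.
\item \emph{$N$-ary clustering:} find the partition of the arms into $N$ groups of equal distributions. Every partition into $N$ nonempty groups is a hypothesis.
\end{enumerate}
In contrast to \cite{yhts}, we let the alphabet grow with $1/\delta$ or be infinite.

\subsection{The Lower Bound and Existing Algorithms}
Write $L=\log\frac1\delta$. Every $\delta$-correct algorithm needs $(L-O(1))/T^*(P)$ pulls on average on an instance $P$, where $T^*(P)$ is the max-min divergence in \eqref{eq:Tstar} below \cite[Th.~1]{yhts}. The main theorem of \cite{yhts} concerns a Track-and-Stop algorithm with Frank--Wolfe updates \cite{gk,wang}. For a fixed finite alphabet and a fixed instance with no zero probabilities, it gives
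\begin{align}
T^*(P)\,\E[\tau]\le L+O\big(L^{3/4}\sqrt{\log L}\big). \label{eq:old}
\end{align}
The implied constant depends on the alphabet size and on the smallest probability of a letter. The correct order of the remainder is left open there.

Later work has widened the models that can be handled. Chandran et al.\ \cite{chandran} obtain first-order optimality for clustering in vector-parametric families. Thuot et al.\ \cite{thuot} cluster general distributions through kernel embeddings, and Hsu and Shekhar \cite{hsu} study nonparametric two-sample testing with active source selection. Ramdas \cite{ramdas} attains the optimal first-order growth rate of evidence in two-sample testing for every pair of laws on a standard Borel space. Closest to our setting, Degenne and Serr\'e \cite{ds} attain the optimal first-order rate of bandit identification at all instances of any dominated model on a countably generated space.

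Finer expansions are known in finite-dimensional models. Keener \cite{keener} studies second-order efficiency of sequential designs for finite parameter sets. Degenne et al.\ \cite{dkm} give finite-confidence bounds for one-parameter exponential families. Without control of the sampling, tied alternatives produce a $\sqrt L$ term \cite{dtv}, and an unknown parameter produces a $\log L$ term \cite{pollak}. We are not aware of earlier matching bounds on the remainder in \eqref{eq:old} for growing alphabets or smoothness classes.

\subsection{Contributions}
\begin{enumerate}
\item Theorem~\ref{thm:upper} is a non-asymptotic bound for every problem and every outcome space. It states that $\E[\tau]$ is at most the largest $x$ satisfying
\[
T^*(P)\,x\le L+C\sqrt L+C\,R(x).
\]
Here $R(x)$ bounds the cumulative risk of predicting $x$ outcomes of one arm, and $C$ depends only on $K$.
\item On a fixed finite alphabet, this reduces the remainder in \eqref{eq:old} to $O(\sqrt L)$, with no dependence on the smallest probability. It also gives explicit remainders for growing alphabets and nonparametric classes, and first-order optimality for arbitrary distributions (Corollaries~\ref{cor:finite}--\ref{cor:all}).
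\item Theorem~\ref{thm:lower} shows that, for every problem, the worst-case remainder is $\Omega(k)$ on $k\le L$ letters when $k$ is large, and $\Omega(L^{d/(2\beta+d)})$ for H\"older densities.
\item For $N$-ary clustering with $3\le N<K$, Theorem~\ref{thm:nary} supplies the remaining lower bounds. The minimax remainders are then
\[
\Theta\big(\sqrt L+k\log(eL/k)\big)\qquad\text{and}\qquad\Theta\big(\sqrt L+L^{d/(2\beta+d)}\big).
\]
In particular, $\sqrt L$ is the smallest remainder with which \eqref{eq:old} can hold throughout the framework of \cite{yhts}.
\end{enumerate}

Section~\ref{sec:form} gives the definitions, and Section~\ref{sec:lower} the converse bounds. Section~\ref{sec:algo} describes the algorithm and states the main theorem, which Section~\ref{sec:classes} specializes and Section~\ref{sec:proof} proves. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and the conclusion.

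\section{Problem Formulation}\label{sec:form}
\subsection{Notation}
Logarithms are natural, $\delta\in(0,\frac12]$, and $L\triangleq\log\frac1\delta$. We write $[K]=\{1,\dots,K\}$ and $x_\pm=\max\{\pm x,0\}$. The KL divergence is $D(\cdot\|\cdot)$, and we identify distributions with their densities when a reference measure is fixed. The probability simplex is $\Sigma_K$, and $\Sigma_K^\eta\triangleq\{w\in\Sigma_K:\min_iw_i\ge\eta\}$. The positive constants $c$ and $C$ may change from line to line.

Two convex classes of distributions recur. The class $\mc P_k$ consists of all distributions on $k\ge2$ letters. For $\beta>0$, $d\in\mathbb N$, and $H\ge2$, the class $\mc H=\mc H(\beta,d,H)$ consists of the Lebesgue densities $p$ on $[0,1]^d$ with $p\ge1/H$ and $\|p\|_{C^\beta}\le H$. This norm is the sum of the sup-norms of the partial derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the H\"older seminorms, with exponent $\beta-\lceil\beta\rceil+1$, of those of the highest order.

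\subsection{Problem Statement}
Arm $i\in[K]$ has an unknown distribution $P_i$ on a measurable space $\mc X$. We regard each arm outside the clusters as a block of size one. A hypothesis is then a partition $\sigma$ of $[K]$, and $\sigma[i]$ denotes the block containing $i$. We say that $P=(P_1,\dots,P_K)$ \emph{satisfies} $\sigma$ if $P_i=P_j$ whenever $j\in\sigma[i]$. A problem $\mc C$ is a set of hypotheses. We always impose the no-domination condition of \cite{yhts}.

\begin{assumption}\label{as}
We have $|\mc C|\ge2$, and no member of $\mc C$ refines another.
\end{assumption}

This forces $K\ge3$. Also, $|\mc C|\le K^K$. Let $\Lambda_\sigma$ be the set of $P$ that satisfy $\sigma$ and no other member of $\mc C$. Such a $P$ is an \emph{instance}, and we write $\sigma_P=\sigma$. By Assumption~\ref{as}, $P\in\Lambda_\sigma$ whenever $P$ satisfies $\sigma$ and different blocks carry different distributions.

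For $w\in[0,\infty)^K$ and a block $\mc A$, let $W_{\mc A}=\sum_{j\in\mc A}w_jP_j/\sum_{j\in\mc A}w_j$. Omitting terms of zero weight, define
\begin{align}
g_P^\sigma(w)\triangleq\sum_{i}w_iD(P_i\|W_{\sigma[i]})=\min_{Q\text{ satisfies }\sigma}\ \sum_iw_iD(P_i\|Q_i). \label{eq:g}
\end{align}
The equality is \cite[Lemma~2]{yhts}. It holds on any space, because replacing $W_{\mc A}$ by $Q$ adds $(\sum_{j\in\mc A}w_j)D(W_{\mc A}\|Q)$ to the sum. Thus $g_P^\sigma$ is concave and positively homogeneous. For $w\in\Sigma_K$, it is the mutual information between an arm drawn from $w$ and its outcome, given the block of the arm. Hence
\begin{align}
T^*(P)\triangleq\max_{w\in\Sigma_K}\ \min_{\sigma\in\mc C\setminus\{\sigma_P\}}g_P^\sigma(w)\ \in(0,\log K]. \label{eq:Tstar}
\end{align}
A vector $P$ satisfying two hypotheses would have $T^*(P)=0$, so nothing is lost by excluding it.

\begin{definition}
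An algorithm pulls an arm $A_t$ at time $t$ and observes a fresh outcome $X_t\sim P_{A_t}$. It stops at a stopping time $\tau$ and outputs $\hat\sigma\in\mc C$. It may use a random seed. It is \emph{$\delta$-correct on a class $\mc P$} if $\PP_P[\tau<\infty]=1$ and $\PP_P[\hat\sigma\ne\sigma_P]\le\delta$ for every instance $P\in\mc P^K$.
\end{definition}

Let $\mc F_t$ be generated by the seed and the first $t$ pulls and outcomes. Let $N_i(t)$ count the pulls of arm $i$ up to time $t$. To study the effect of the class separately from the effect of nearly indistinguishable arms, we fix a floor $\underline T>0$ on the information rate.

\begin{definition}
The \emph{minimax remainder} of $\mc P$ is
\[
\mc E(\delta,\mc P)\triangleq\inf_\pi\ \sup_{P\in\mc P^K:\ T^*(P)\ge\underline T}\big\{T^*(P)\,\E_P[\tau]-L\big\},
\]
where $P$ ranges over instances and $\pi$ over the algorithms that are $\delta$-correct on $\mc P$.
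\end{definition}

The minimax remainder cannot decrease when $\mc P$ is enlarged or $\underline T$ is lowered.

\section{Converse (Lower) Bounds}\label{sec:lower}
We first record the usual change-of-measure argument in a form that allows mixtures of instances. Put $n_\delta\triangleq\lfloor L/(2\log3)\rfloor$.

\begin{lemma}\label{lem:com}
Consider an algorithm that is $\delta$-correct on a convex class $\mc P$ with at least two elements. Let $\sigma\ne\sigma'$ belong to $\mc C$, and let $Q\in\mc P^K$ satisfy $\sigma'$.
\begin{enumerate}
\item[(a)] Let $\PP$ be a mixture of laws $\PP_P$ with $P\in\Lambda_\sigma\cap\mc P^K$. Suppose that $\PP\ll\PP_Q$ on $\mc F_\tau$, with log-likelihood ratio $S$. Then $\E[S1_F]\ge L\,\PP[F]-2$ for every $F\in\mc F_\tau$.
\item[(b)] If $P\in\Lambda_\sigma\cap\mc P^K$ differs from $Q$ only in arm $i$, and $dP_i/dQ_i\le3$, then $\PP_P[N_i(\tau)<n_\delta]\le2\sqrt\delta$.
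\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Assign distinct elements $U_{\mc A}\in\mc P$ to the blocks of $\sigma'$, and replace $Q_i$ by $(1-\epsilon)Q_i+\epsilon U_{\sigma'[i]}$. For all but finitely many $\epsilon\in(0,1)$, different blocks then carry different laws, so the new vector lies in $\Lambda_{\sigma'}$. The replacement changes the probability of $\{\tau\le n,\hat\sigma=\sigma\}$ by at most $n\epsilon$. Letting $\epsilon\to0$ and then $n\to\infty$ gives $\PP_Q[\tau<\infty,\hat\sigma=\sigma]\le\delta$.

The log-sum inequality gives $\E[S1_{F'}]\ge\PP[F']\log(\PP[F']/\PP_Q[F'])$. Apply it to the two parts of $F\cap\{\tau<\infty\}$ on which $\hat\sigma=\sigma$ and $\hat\sigma\ne\sigma$. Since $x\log x\ge-1/e$ and $\delta L\le1/e$,
\[
\E[S1_F]\ge L(\PP[F]-\delta)-2/e\ge L\,\PP[F]-2.
\]
In (b), the likelihood ratio is at most $3^{N_i(\tau)}$. The probability is therefore at most $\delta+3^{n_\delta}\delta\le2\sqrt\delta$.
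\end{IEEEproof}

If $\E_P[\tau]<\infty$, Wald's identity gives $\E_P[S]=\sum_i\E_P[N_i(\tau)]D(P_i\|Q_i)$. Taking $Q$ to be a minimizer in \eqref{eq:g}, we obtain
\begin{align}
g_P^{\sigma'}\big(\E_P[N_1(\tau)],\dots,\E_P[N_K(\tau)]\big)\ge L-2\qquad\text{for all }\sigma'\ne\sigma_P. \label{eq:basic}
\end{align}
This implies the known bound $T^*(P)\E_P[\tau]\ge L-2$. The next theorem shows that a rich class adds to this bound in every problem.

\begin{theorem}\label{thm:lower}
Fix any problem $\mc C$. There are $c,\underline T,k_0>0$, depending only on $\mc C$ in (a) and on $(\mc C,\beta,d,H)$ in (b), such that
\begin{enumerate}
\item[(a)] $\mc E(\delta,\mc P_k)\ge ck$ whenever $k_0\le k\le L$;
\item[(b)] $\mc E(\delta,\mc H)\ge cL^{d/(2\beta+d)}$ whenever $L\ge k_0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We use random-sign perturbations, a device of Ingster \cite{ingster} and Paninski \cite{paninski}. Here they raise $T^*$ but are too weak for an algorithm to exploit.

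\emph{Construction.} Fix $\sigma\in\mc C$. Choose $u_i\in(0,1]$ to be constant on its blocks and distinct across blocks. Let $\mu$ be a probability measure, and let $\varphi_0,\dots,\varphi_m$ have disjoint supports and $\mu$-mean zero. We require that $|\varphi_0|\le\frac12$, that the law of $\varphi_0$ under $\mu$ is nondegenerate and independent of $m$, and that
\[
|\varphi_j|\le1,\qquad \frac{c_0}{m}\le\int\varphi_j^2\,d\mu\le\frac1m\qquad(j\in[m])
\]
for a constant $c_0>0$. For $\theta\in\{\pm1\}^m$, define the densities
\[
p_i^0=1+u_i\varphi_0,\qquad p_i^\theta=p_i^0+a\,u_i\sum_{j=1}^m\theta_j\varphi_j,\qquad a^2=\frac{\epsilon m}{L}.
\]
The constant $\epsilon\le\frac14$ is chosen at the end. We will have $m\le L$, so all these densities lie in $[\frac12,\frac32]$. The vectors $P^0$ and $P^\theta$ belong to $\Lambda_\sigma$.

For (a), take $m=\lfloor k/2\rfloor-1$. Let $\mu$ give mass $\frac14$ to each of two letters, on which $\varphi_0=\pm\frac12$. Let it give mass $\frac1{4m}$ to each letter in $m$ further pairs, with $\varphi_j=\pm1$ on the $j$th pair.

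For (b), let $\mu$ be Lebesgue measure. Fix a nonzero smooth mean-zero $\varphi_0$ supported in $\{x_1<\frac12\}$, with $\|\varphi_0\|_{C^\beta}\le\frac12$. For even $J$, divide the other half of the cube into $m=J^d/2$ cubes of side $1/J$. Let $\varphi_j$ be the copy on the $j$th cube of a fixed nonzero smooth mean-zero function that is bounded by $1$ and compactly supported in $(0,1)^d$. Then $\|\sum_j\theta_j\varphi_j\|_{C^\beta}\le CJ^\beta$. So there is $c_1\in(0,1]$ such that $aJ^\beta\le c_1$ implies $p_i^\theta\in\mc H$. Take the largest even $J$ with $J^{2\beta+d}\le c_1^2L$. Then $aJ^\beta\le c_1$ and $cL^{d/(2\beta+d)}\le m\le L$ for large $L$.

It suffices in both cases to prove a remainder of at least $cm-C$. The function $g_{P^0}^{\sigma'}$ does not depend on $m$. Let $T_0=T^*(P^0)$, and fix a maximizer $w^0$ in \eqref{eq:Tstar} for $P^0$.

\emph{Step 1: The perturbation raises $T^*$.} Fix $\sigma'\ne\sigma$, and let $\bar u_i$ be the $w^0$-weighted mean of $u$ over $\sigma'[i]$. Write each divergence in \eqref{eq:g} as $\int(p\log\frac pW-p+W)\,d\mu$. On the support of $\varphi_0$, the integrands for $P^\theta$ and $P^0$ agree. Elsewhere, the integrand for $P^0$ is zero and that for $P^\theta$ is at least $(p-W)^2/3$. Therefore
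\[
g_{P^\theta}^{\sigma'}(w^0)\ge g_{P^0}^{\sigma'}(w^0)+\frac{c_0a^2}{3}\sum_iw_i^0(u_i-\bar u_i)^2.
\]
The last sum is positive, since otherwise $g_{P^0}^{\sigma'}(w^0)=0$. Hence, for a constant $c_2>0$ and all $\theta$,
\begin{align}
T^*(P^\theta)\ge T_0(1+c_2a^2). \label{eq:raise}
\end{align}

\emph{Step 2: The perturbation is hard to detect.} Let $\PP$ be the mixture of the $\PP_{P^\theta}$ with $\theta$ uniform. Continue the algorithm after $\tau$ by pulling arm $1$. Put $\hat\theta_{t,j}=\E[\theta_j\mid\mc F_t]$. Pinsker's inequality, independence of the signs, and $D(P_i^\theta\|P_i^0)\le a^2$ give
\[
\sum_j\E[\hat\theta_{t,j}^2]\le2\sum_jI(\theta_j;\mc F_t)\le2I(\theta;\mc F_t)\le2ta^2.
\]
Given $\mc F_t$ and $A_{t+1}=i$, the next outcome has density $p_i^0+au_i\sum_j\hat\theta_{t,j}\varphi_j$. Its $\chi^2$-divergence from $p_i^0$ is at most $\frac{a^2}m\sum_j\hat\theta_{t,j}^2$. By the chain rule,
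\begin{align}
D\big(\PP|_{\mc F_n}\,\big\|\,\PP_{P^0}|_{\mc F_n}\big)\le n^2a^4/m. \label{eq:hide}
\end{align}

\emph{Step 3: The stopping time is governed by $T_0$.} Let $n=\lceil2L/T_0\rceil$, $\nu=\min\{\tau,n\}$, $F=\{\tau\le n\}$, and $\alpha=\PP[F^c]$. Put $n_i=\E[N_i(\tau)1_F]$. By \eqref{eq:g} and \eqref{eq:Tstar}, there is a $Q$ that satisfies some $\sigma'\ne\sigma$, consists of mixtures of the $P_i^0$, and has
\[
\sum_in_iD(P_i^0\|Q_i)\le T_0\,\E[\tau1_F].
\]
The log-likelihood ratio of $\PP$ to $\PP_Q$ at time $\nu$ equals
\[
S^0_\nu+\sum_iN_i(\nu)D(P_i^0\|Q_i)+M_\nu.
\]
Here $S^0$ is the log-likelihood ratio of $\PP$ to $\PP_{P^0}$, and $M$ has increments $\log\frac{p^0_{A_t}}{q_{A_t}}(X_t)-D(P^0_{A_t}\|Q_{A_t})$.

The function $\log(p_i^0/q_i)$ is bounded by $\log3$ in absolute value. It vanishes off the support of $\varphi_0$, and on that support $p_i^\theta=p_i^0$. Thus $M$ is a $\PP$-martingale with $\E[M_\nu^2]\le2n$, and
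\[
\E[M_\nu1_F]=-\E[M_\nu1_{F^c}]\le\sqrt{2n\alpha}.
\]
By \eqref{eq:hide} and the log-sum inequality on $F^c$, we have $\E[S_\nu^01_F]\le n^2a^4/m+1$. Lemma~\ref{lem:com}(a) now gives
\[
T_0\E[\tau1_F]\ge L(1-\alpha)-\sqrt{2n\alpha}-n^2a^4/m-3.
\]
Add $T_0\E[\tau1_{F^c}]\ge2L\alpha$, and use $L\alpha-\sqrt{2n\alpha}\ge-n/(2L)$. Since $n\le CL$, this yields $T_0\E[\tau]\ge L-C\epsilon^2m-C$, with $C$ independent of $\epsilon$.

The same bound holds under $P^\theta$ for at least one $\theta$. For that $\theta$, \eqref{eq:raise} gives
\[
T^*(P^\theta)\,\E_{P^\theta}[\tau]\ge L+c_2\epsilon m-(1+c_2)(C\epsilon^2m+C).
\]
Choosing $\epsilon$ small and $\underline T=T_0$ completes the proof.
\end{IEEEproof}

For $N$-ary clustering, we can say more.

\begin{theorem}\label{thm:nary}
Let $\mc C$ be $N$-ary clustering of $K$ arms, with $3\le N<K$.
\begin{enumerate}
\item[(a)] Let $\mc P$ be $\mc H$, or the class of full-support distributions on $N-1$ letters. There are a fixed instance $P\in\mc P^K$ and $c,L_0>0$ such that, for $L\ge L_0$, every algorithm that is $\delta$-correct on $\mc P$ has $T^*(P)\E_P[\tau]\ge L+c\sqrt L$.
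\item[(b)] There are $c,\underline T,L_0>0$, depending only on $K$, such that for $L\ge L_0$ and $N-1\le k\le L$,
\[
\mc E(\delta,\mc P_k)\ge c\big(\sqrt L+k\log(eL/k)\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:nary}.
\end{IEEEproof}

\section{A Predict-and-Verify Strategy (\textsf{PaV}) and an Achievability (Upper) Bound}\label{sec:algo}
The algorithm combines four known ideas:
\begin{itemize}
\item guessing the answer and then verifying it \cite{ks,karnin};
\item testing equality of distributions by predicting the randomized source of each outcome \cite{lc};
\item solving \eqref{eq:Tstar} with two online learners and optimism \cite{dkm};
\item bandit learning with a square-root regularizer \cite{ab,zs}.
\end{itemize}
We arrange them so that estimation error is paid for only through cumulative KL risk.

\begin{definition}\label{def:pred}
A \emph{predictor} consists of a $\sigma$-finite measure $\mu$, an integer $n_0\ge0$, estimators $(f_s)_{s\ge0}$, and numbers $1\ge b_0\ge b_1\ge\cdots$ tending to zero. The estimator $f_s$ is a probability density with respect to $\mu$, takes values in $(0,\infty)$, and is a measurable function of $n_0+s$ outcomes. The predictor is \emph{accurate} for a distribution $U$ if, under i.i.d.\ sampling from $U$,
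\[
\sum_{s\ge0}\E\big[(D(U\|f_s)-b_s)_+\big]\le1.
\]
Its \emph{redundancy} is $R(x)\triangleq n_0+\int_0^xb_{\lfloor y\rfloor}\,dy$.
\end{definition}

The function $R$ is nondecreasing, concave, and $o(x)$. The name comes from source coding, where cumulative KL risk is the expected excess code length.

\textbf{Runs and statistics:} The algorithm consists of independent \emph{runs}, each with its own outcomes and randomness. A run first pulls every arm $n_0$ times. At each subsequent step $t\ge1$, it selects a positive vector $w_t\in\Sigma_K$ based on its past, and draws $A_t\sim w_t$. If the run has pulled arm $i$ exactly $n_0+s$ times before step $t$, let $f_{t,i}$ be $f_s$ computed from those outcomes, and let $b_{t,i}=b_s$. For $\sigma\in\mc C$, define
\begin{align}
\hat W^\sigma_{t,i}\triangleq\frac{\sum_{j\in\sigma[i]}w_{t,j}f_{t,j}}{\sum_{j\in\sigma[i]}w_{t,j}},\qquad
Z_t^\sigma\triangleq\sum_{s=1}^t\log\frac{f_{s,A_s}(X_s)}{\hat W^\sigma_{s,A_s}(X_s)}. \label{eq:Z}
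\end{align}
The statistic $Z_t^\sigma$ is the evidence against $\sigma$. A soft minimum of the evidence against the rivals of $\sigma$ is
\begin{align}
\Phi_t^{\sigma,\eta}\triangleq-\frac1\eta\log\bigg(\frac1{|\mc C|-1}\sum_{\sigma'\ne\sigma}e^{-\eta Z_t^{\sigma'}}\bigg)\le\min_{\sigma'\ne\sigma}Z_t^{\sigma'}+\frac{\log|\mc C|}\eta. \label{eq:Phi}
\end{align}

\textbf{Parameters:} We set
\begin{align}
\ell=L+\log|\mc C|,\quad q=\lceil\sqrt\ell\,\rceil,\quad \ell_{\rm g}=\log(|\mc C|q^2),\quad\kappa=4K+140,\quad\eta=\frac1{\kappa K\sqrt\ell}. \label{eq:par}
\end{align}
In particular, $\ell\ge1$ and $\eta\le1/200$.

\textbf{Guessing:} The run \textsf{Guess} keeps $w_t$ uniform. It stops as soon as at most one hypothesis has $Z_t^\sigma<\ell_{\rm g}$, and returns a minimizer $\tilde\sigma$ of $Z_t^\sigma$.

\textbf{Verification:} The run $\textsf{Verify}(\sigma)$ starts with uniform $w_1$. After step $t$, it computes
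\begin{align}
y_t&=\Phi_t^{\sigma,\eta}-\Phi_{t-1}^{\sigma,\eta}+b_{t,A_t},\qquad \hat y_{t,i}=\frac{y_t1\{A_t=i\}}{w_{t,i}},\notag\\
w_{t+1}&=\mathop{\rm arg\,max}_{w\in\Sigma_K^\eta}\big\{\eta\ip{w}{\hat y_t}-B(w,w_t)\big\}. \label{eq:omd}
\end{align}
Here $B(u,w)=\sum_i(\sqrt{u_i}-\sqrt{w_i})^2/\sqrt{w_i}$ is the Bregman divergence of $-2\sum_i\sqrt{w_i}$. The run stops as soon as $\min_{\sigma'\ne\sigma}Z_t^{\sigma'}\ge\ell$.

\begin{algorithm}[h]
\caption{\textsf{PaV}}
\begin{algorithmic}[1]
\REQUIRE $\delta$, the problem $\mc C$, and a predictor
\STATE Execute \textsf{Guess} and obtain $\tilde\sigma$.
\STATE Create one run $\textsf{Verify}(\sigma)$ for each $\sigma\in\mc C$.
\STATE Repeat cycles of $q+1$ pulls. Give the first $q$ pulls of a cycle to $\textsf{Verify}(\tilde\sigma)$, and the last to one of the other runs, in rotation.
\STATE As soon as some $\textsf{Verify}(\sigma)$ stops, stop and output $\sigma$.
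\end{algorithmic}
\end{algorithm}

The following theorem is our main result.

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $K$ and bounded by a polynomial in $K$, such that the following holds for every problem $\mc C$, every predictor, and every $\delta\in(0,\frac12]$.
\begin{enumerate}
\item[(a)] If $P$ satisfies $\sigma\in\mc C$, then \textsf{PaV} stops with an output other than $\sigma$ with probability at most $\delta$. This does not require accuracy.
\item[(b)] If $P$ is an instance and the predictor is accurate for every $P_i$, then
\begin{align}
\E_P[\tau]\le\sup\big\{x\ge0:\ T^*(P)\,x\le L+C\sqrt L+C\,R(x)\big\}<\infty. \label{eq:main}
\end{align}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

\section{Results for Specific Classes of Distributions}\label{sec:classes}
The first three corollaries hold for every problem and are proved in Appendix~\ref{app:cor}. We abbreviate $T^*=T^*(P)$.

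\begin{corollary}[Finite alphabets]\label{cor:finite}
With the add-one estimator, \textsf{PaV} is $\delta$-correct on $\mc P_k$. For every $k$, every $\delta\le\frac12$, and every instance,
\[
T^*\E_P[\tau]\le L+C\Big(\sqrt L+k\log\big(e+\tfrac Lk\big)+k\log^4\big(e+\tfrac1{T^*}\big)\Big),
\]
where $C$ depends only on $K$.
\end{corollary}

For fixed $k$ and $P$, the right-hand side is $L+O(\sqrt L)$, which improves \eqref{eq:old}.

\begin{corollary}[Nonparametric classes]\label{cor:smooth}
Let $\mc P$ be a class of densities with respect to a probability measure $\mu$, with values in $[1/H,H]$ for some $H\ge2$. Let $A,\alpha>0$, and suppose that for each $\epsilon\in(0,1]$, the class contains an $\epsilon$-net in $L^2(\mu)$ of size at most $\exp(A\epsilon^{-\alpha})$. With a suitable predictor, \textsf{PaV} is $\delta$-correct on $\mc P$, and every instance in $\mc P^K$ satisfies
\[
T^*\E_P[\tau]\le L+C\Big(\sqrt L+(L/T^*)^{\alpha/(2+\alpha)}+(T^*)^{-\alpha/2}\Big),
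\]
where $C$ depends only on $(K,A,\alpha,H)$. This applies to $\mc H$ with $\alpha=d/\beta$, for which $\alpha/(2+\alpha)=d/(2\beta+d)$.
\end{corollary}

\begin{corollary}[Arbitrary distributions]\label{cor:all}
Suppose that the $\sigma$-algebra of $\mc X$ is countably generated. There is a family of algorithms, $\delta$-correct on the class of all distributions on $\mc X$, such that $\E_P[\tau]/L\to1/T^*(P)$ as $\delta\to0$ for every instance $P$.
\end{corollary}

Corollary~\ref{cor:all} needs no dominating measure. Combining the upper and lower bounds gives the sharp statements.

\begin{corollary}[Minimax remainders]\label{cor:sharp}
Fix $\mc C$, the parameters of $\mc H$, and a sufficiently small $\underline T>0$. As $\delta\to0$:
\begin{enumerate}
\item[(a)] For every problem and every $k=k(\delta)\ge2$, we have $\mc E(\delta,\mc P_k)=o(L)$ if and only if $k=o(L)$.
\item[(b)] For every problem and $\beta\le d/2$, we have $\mc E(\delta,\mc H)=\Theta(L^{d/(2\beta+d)})$.
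\item[(c)] For $N$-ary clustering with $3\le N<K$,
\[
\mc E(\delta,\mc P_k)=\Theta\big(\sqrt L+k\log(eL/k)\big),\qquad\mc E(\delta,\mc H)=\Theta\big(\sqrt L+L^{d/(2\beta+d)}\big).
\]
The first holds uniformly in $N-1\le k\le L$, and the second for every $\beta>0$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The upper bounds are Corollaries~\ref{cor:finite} and~\ref{cor:smooth}. The lower bounds follow from \eqref{eq:basic} and Theorems~\ref{thm:lower} and~\ref{thm:nary}. For $k>L$ in (a), use monotonicity in the class.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}
Section~\ref{sec:growth} splits the growth of $\Phi$ into a gain and a prediction risk, and bounds each. Section~\ref{sec:regret} shows that the update \eqref{eq:omd} collects nearly as much as any fixed allocation. Section~\ref{sec:correct} proves part (a), and Section~\ref{sec:time} proves part (b). Except in Section~\ref{sec:correct}, we work under the assumptions of part (b). Accuracy implies that each $P_i$ has a $\mu$-density $p_i$. We write $T^*=T^*(P)$ and fix a maximizer $w^*$ in \eqref{eq:Tstar}.

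\subsection{Growth of the Evidence}\label{sec:growth}
Consider either \textsf{Guess} or $\textsf{Verify}(\sigma_P)$, and let $\mc G_t$ be generated by its pulls and outcomes through step $t$. In this subsection, $\eta\in(0,\frac12]$ is arbitrary and $\Phi_t=\Phi_t^{\sigma_P,\eta}$. Let $\lambda_t$ be the distribution on $\mc C\setminus\{\sigma_P\}$ with $\lambda_t(\sigma)\propto e^{-\eta Z^\sigma_{t-1}}$, and put
\[
\bar W_{t,i}\triangleq\Big(\sum_{\sigma}\lambda_t(\sigma)(\hat W_{t,i}^\sigma)^\eta\Big)^{1/\eta}.
\]
By the power mean inequality, $\int\bar W_{t,i}\,d\mu\le1$. By \eqref{eq:Z}, $\bar W_{t,i}\ge w_{t,i}f_{t,i}$. We have $\Phi_0=0$ and
\begin{align}
\Phi_t-\Phi_{t-1}=\log\frac{f_{t,A_t}(X_t)}{\bar W_{t,A_t}(X_t)}\le\log\frac1{w_{t,A_t}}. \label{eq:incr}
\end{align}

Define the \emph{gain} and the \emph{risk} of arm $i$ by
\[
h_{t,i}\triangleq\int p_i\log\frac{p_i}{\bar W_{t,i}}\,d\mu,\qquad r_{t,i}\triangleq D(P_i\|f_{t,i}).
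\]
Accuracy gives $\E[r_{t,i}]\le2$. Also, $0\le h_{t,i}\le r_{t,i}+\log(1/w_{t,i})$, and $w_{t,i}$ is bounded away from zero in both runs. The increments in \eqref{eq:incr} are therefore integrable, and every bounded stopping time $\nu$ of $(\mc G_t)$ satisfies
\begin{align}
\E[\Phi_\nu]=\E\sum_{t\le\nu}\ip{w_t}{h_t-r_t}. \label{eq:wald}
\end{align}

The next lemma holds however poor the estimates are. Its error term is proportional to the gains themselves, which keeps $C$ in \eqref{eq:main} independent of the instance.

\begin{lemma}\label{lem:gain}
At every step, $\sum_i(w_i^*+4K\eta)h_{t,i}\ge(1-\eta)T^*$.
\end{lemma}
\begin{IEEEproof}
For probability densities $p,f$, let $D_\eta(p,f)=(1-\int p^{1-\eta}f^\eta\,d\mu)/\eta$. Since $(1-x^\eta)/\eta$ is nonincreasing in $\eta$,
\begin{align}
D_\eta(p,f)\ge D_{1/2}(p,f)=\int(\sqrt p-\sqrt f)^2\,d\mu. \label{eq:hell}
\end{align}
Since $-\log x\ge(1-x^\eta)/\eta$, we also have $h_{t,i}\ge\sum_\sigma\lambda_t(\sigma)D_\eta(p_i,\hat W^\sigma_{t,i})$. The density $\hat W^\sigma_{t,i}$ is the same for all arms in a block of $\sigma$, and $g_P^\sigma(w^*)\ge T^*$ for $\sigma\ne\sigma_P$. It thus suffices to show, for every block $\mc A$ and probability density $f$, that
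\begin{align}
\sum_{i\in\mc A}(w_i^*+4K\eta)D_\eta(p_i,f)\ge(1-\eta)\sum_{i\in\mc A}w_i^*D(P_i\|W), \label{eq:block}
\end{align}
where $W=\sum_{i\in\mc A}v_ip_i$ and $v$ is $w^*$ normalized on $\mc A$. If $\mc A$ has weight zero, there is nothing to prove.

Draw $I\sim v$ and $X\sim P_I$, and let $\iota=\log(p_I(X)/W(X))$. On $\{W>0\}$, Jensen's inequality gives $\rho\triangleq\sum_iv_i(p_i/W)^{1-\eta}\le1$. By the weighted AM--GM inequality,
\[
\sum_iv_ip_i^{1-\eta}f^\eta=\rho W^{1-\eta}f^\eta\le(1-\eta)\rho W+\eta f.
\]
Also, $\int\rho W\,d\mu=\E[e^{-\eta\iota}]$. Integrating and applying Taylor's theorem gives
\begin{align}
\sum_iv_iD_\eta(p_i,f)\ge(1-\eta)\frac{1-\E[e^{-\eta\iota}]}\eta\ge(1-\eta)\E[\iota]-\frac\eta2\E\big[\iota^2\max\{1,e^{-\iota/2}\}\big]. \label{eq:taylor}
\end{align}

Put $z=\sqrt{p_i/W}$, so that $v_iz^2\le1$. For $z\ge1$, we have $v_iz^2\log^2z\le(z-1)^2$. For $z<1$, we have $z\log^2z\le(1-z)^2$. Hence the last expectation in \eqref{eq:taylor} is at most $4\sum_{i\in\mc A}D_{1/2}(p_i,W)$. Convexity, the triangle inequality for the Hellinger distance, and \eqref{eq:hell} give
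\[
D_{1/2}(p_i,W)\le\max_{j\in\mc A}D_{1/2}(p_i,p_j)\le2\sum_{j\in\mc A}D_\eta(p_j,f).
\]
The subtracted term in \eqref{eq:taylor} is thus at most $4K\eta\sum_{j\in\mc A}D_\eta(p_j,f)$. Since $\E[\iota]=\sum_iv_iD(P_i\|W)$, multiplying by $\sum_{i\in\mc A}w_i^*\le1$ proves \eqref{eq:block}.
\end{IEEEproof}

\begin{lemma}\label{lem:risk}
For every bounded stopping time $\nu$ and every arm $i$,
\[
\E\sum_{t\le\nu}w_{t,i}(r_{t,i}-b_{t,i})_+\le1,\qquad\E\sum_{t\le\nu}\ip{w_t}{b_t}\le KR(\E\nu),\qquad\E\sum_{t\le\nu}\ip{w_t}{r_t}\le KR(\E\nu)+K,
\]
where $b_t$ inside an inner product denotes the vector $(b_{t,i})_{i\in[K]}$.
\end{lemma}
\begin{IEEEproof}
Conditioning on $\mc G_{t-1}$ lets us replace $w_{t,i}$ by $1\{A_t=i\}$. Realize the outcomes of each arm as an i.i.d.\ sequence drawn in advance. Each index $s$ is used in at most one pull of a given arm, so the first bound follows from accuracy. For the same reason, $\sum_{t\le\nu}b_{t,A_t}\le KR(\nu)$, and Jensen's inequality gives the second bound. The third follows from the first two.
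\end{IEEEproof}

\subsection{Regret of the Sampling Rule}\label{sec:regret}
The rewards $y_t$ are not bounded below, so we give the mirror descent analysis in full. Let $\omega(x)=\min\{x^2,|x|\}$. We use the elementary inequalities
\begin{align}
\omega(x)\le e\,(x-1+e^{-x}),\qquad x_-^2\le2(x-1+e^{-x}),\qquad\omega(x_1+x_2+x_3)\le9\sum_{j=1}^3\omega(x_j). \label{eq:omega}
\end{align}

\begin{lemma}\label{lem:regret}
In $\textsf{Verify}(\sigma_P)$, for every $u\in\Sigma_K^\eta$ and every bounded stopping time $\nu$,
\[
\E\sum_{t\le\nu}\ip{u-w_t}{h_t-r_t+b_t}\le\frac{2\sqrt K}\eta+\E\sum_{t\le\nu}\Big(70\eta\sum_ih_{t,i}+36\ip{w_t}{r_t+b_t}\Big).
\]
\end{lemma}
\begin{IEEEproof}
The first-order optimality condition for \eqref{eq:omd} gives
\begin{align}
\ip{u-w_t}{\hat y_t}\le\frac{B(u,w_t)-B(u,w_{t+1})}\eta+\Delta_t,\qquad\Delta_t\triangleq\ip{w_{t+1}-w_t}{\hat y_t}-\frac{B(w_{t+1},w_t)}\eta. \label{eq:three}
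\end{align}
We have $B(u,w_1)\le2\sqrt K$ and $\E[\hat y_t\mid\mc G_{t-1}]=h_t-r_t+b_t$. It remains to bound $\E[\Delta_t\mid\mc G_{t-1}]$.

Condition on $\mc G_{t-1}$ and $A_t=i$, and drop the indices $t,i$. Then $y=\xi-\zeta+b$, where $\xi=\log(p/\bar W)(X)$ has mean $h$ and $\zeta=\log(p/f)(X)$ has mean $r$. Since $\E[e^{-\xi}]\le1$ and $\E[e^{-\zeta}]\le1$, \eqref{eq:omega} gives
\begin{align}
\E[\omega(\xi)]\le eh,\qquad\E[\xi_-^2]\le2h,\qquad\E[\omega(\zeta)]\le er. \label{eq:mom}
\end{align}
By \eqref{eq:incr}, $y\le\bar y\triangleq1+\log\frac1w$. Since $w\ge\eta$ and $\eta\le1/200$,
\begin{align}
z\triangleq\frac{\eta y}{\sqrt w}\le\frac{\eta\bar y}{\sqrt w}\le\sqrt\eta\Big(1+\log\frac1\eta\Big)\le\frac12. \label{eq:half}
\end{align}
The coordinates other than $i$ contribute nonpositive terms to $\Delta$. Writing the new $i$th coordinate as $wx^2$, we obtain
\[
\Delta\le\frac{\sqrt w}\eta\sup_{x\ge0}\big\{z(x^2-1)-(x-1)^2\big\}=\frac{\sqrt w}\eta\cdot\frac{z^2}{1-z}.
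\]

If $y\ge0$, then $y^2\le\bar y\,\omega(y)$, so
\[
\Delta\le\frac{2\eta y^2}{\sqrt w}\le\frac{18\eta\bar y}{\sqrt w}\big(\omega(\xi)+\omega(\zeta)+b\big).
\]
If $y<0$, then $|y|\le2\max\{\xi_-,\zeta_+\}$. Using $\eta\le\sqrt w$, we get
\[
\Delta\le\min\Big\{\frac{\eta y^2}{\sqrt w},|y|\Big\}\le\frac{4\eta\,\xi_-^2}{\sqrt w}+4\omega(\zeta).
\]
Add these two bounds and apply \eqref{eq:mom}:
\[
w\,\E[\Delta]\le18\eta\bar y\sqrt w\,(eh+er+b)+8\eta\sqrt w\,h+4ewr\le70\eta h+36w(r+b).
\]
In the last step, we used $\bar y\sqrt w\le2/\sqrt e$ for the terms in $h$. For the others, we used $\eta\bar y\sqrt w\le w/2$, which follows from \eqref{eq:half}. Summing over $i$ bounds $\E[\Delta_t\mid\mc G_{t-1}]$, and summing \eqref{eq:three} up to $\nu$ proves the lemma.
\end{IEEEproof}

\subsection{$\delta$-correctness}\label{sec:correct}
Suppose that $P$ satisfies $\sigma$, and let $U_{\mc A}$ be the common law of the arms in block $\mc A$. In any run,
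\[
\E\big[e^{Z_t^\sigma-Z_{t-1}^\sigma}\mid\mc G_{t-1}\big]=\sum_{\mc A\in\sigma}\int\sum_{i\in\mc A}\frac{w_{t,i}f_{t,i}}{\hat W^\sigma_{t,i}}\,dU_{\mc A}=\sum_{\mc A\in\sigma}\sum_{i\in\mc A}w_{t,i}=1.
\]
Thus $e^{Z_t^\sigma}$ is a nonnegative martingale of mean one. Ville's maximal inequality gives
\begin{align}
\PP_P[Z_t^\sigma\ge x\text{ for some }t]\le e^{-x}. \label{eq:ville}
\end{align}
For $\sigma'\ne\sigma$, the run $\textsf{Verify}(\sigma')$ stops only if its statistic $Z^\sigma$ reaches $\ell$. This has probability at most $\delta/|\mc C|$. A union bound proves part (a).

\subsection{Expected Value of the Stopping Time}\label{sec:time}
\subsubsection{Verification}
Let $\nu$ be the stopping step of $\textsf{Verify}(\sigma_P)$, truncated at an integer $n\ge1$. The run has not stopped at step $\nu-1$, so \eqref{eq:Phi} and \eqref{eq:incr} give
\[
\Phi_\nu\le\ell+\frac{\log|\mc C|}{\eta}+\log\frac1\eta\le\ell+\frac{\log|\mc C|+1}\eta.
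\]
Choose $u_i=(w_i^*+\kappa\eta)/(1+\kappa K\eta)$. Since $\kappa K\eta=\ell^{-1/2}\le1$, we have $u\in\Sigma_K^\eta$. Lemma~\ref{lem:gain}, the choice $\kappa=4K+140$, and $h_{t,i}\ge0$ give
\[
\ip u{h_t}-70\eta\sum_ih_{t,i}\ge\frac{(1-\eta)T^*}{1+\ell^{-1/2}}\ge\frac{T^*}{1+2\ell^{-1/2}}.
\]
Since $w_{t,i}\ge\eta$, the first bound of Lemma~\ref{lem:risk} gives $\E\sum_{t\le\nu}\ip u{r_t-b_t}\le1/\eta$. Insert these estimates and \eqref{eq:wald} into Lemma~\ref{lem:regret}, and use the other two bounds of Lemma~\ref{lem:risk}. The result is
\begin{align}
\frac{T^*\,\E\nu}{1+2\ell^{-1/2}}\le\ell+\frac{\log|\mc C|+2\sqrt K+2}\eta+73K\,R(\E\nu)+36K. \label{eq:verify}
\end{align}
As $R(x)=o(x)$, the mean $\E\nu$ stays bounded as $n\to\infty$. By monotone convergence, \eqref{eq:verify} holds without truncation.

Let $x_{\rm v}$ be the mean number of pulls of this run, including the initial $Kn_0$. We have $T^*Kn_0\le(K\log K)R(0)$, $\log|\mc C|\le K\log K$, and $L\ge\log2$. With \eqref{eq:par}, it follows that
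\begin{align}
T^*x_{\rm v}\le L+C\sqrt L+C\,R(x_{\rm v}), \label{eq:xv}
\end{align}
where $C$ is bounded by a polynomial in $K$.

\subsubsection{Guessing}
Apply Section~\ref{sec:growth} to \textsf{Guess} with $1/(4K)$ in place of $\eta$. Lemma~\ref{lem:gain} gives $\sum_ih_{t,i}\ge T^*/4$. Until the run stops, at least two hypotheses have statistics below $\ell_{\rm g}$, and one of them differs from $\sigma_P$. For the truncated stopping step $\nu$, \eqref{eq:Phi}, \eqref{eq:incr}, \eqref{eq:wald}, and Lemma~\ref{lem:risk} therefore give
\[
\frac{T^*\,\E\nu}{4K}\le\ell_{\rm g}+4K\log|\mc C|+\log K+K\,R(\E\nu)+K.
\]
Arguing as before, the mean number of pulls $x_{\rm g}$ of \textsf{Guess} is finite and satisfies
\begin{align}
T^*x_{\rm g}\le C\sqrt L+C\,R(x_{\rm g}). \label{eq:xg}
\end{align}
A wrong guess requires $Z^{\sigma_P}$ to reach $\ell_{\rm g}$. By \eqref{eq:ville}, $\PP_P[\tilde\sigma\ne\sigma_P]\le1/(|\mc C|q^2)$.

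\subsubsection{Combining the two stages}
Let $V$ be the number of pulls that $\textsf{Verify}(\sigma_P)$ needs if it is run to completion. It is independent of $\tilde\sigma$. The second stage takes at most $(1+1/q)V$ pulls if the guess is right, and at most $2q|\mc C|V$ pulls otherwise. Hence
\[
\E_P[\tau]\le x\triangleq x_{\rm g}+(1+3/q)\,x_{\rm v}.
\]
By \eqref{eq:xv}, \eqref{eq:xg}, $q\ge\sqrt L$, and monotonicity of $R$, we have $T^*x\le L+C\sqrt L+CR(x)$ for a larger $C$ that is still polynomially bounded. The supremum in \eqref{eq:main} is finite because $R(x)=o(x)$. This proves part (b).

\section{Discussions}\label{sec:disc}
\subsection{Discussion of the Algorithm}
\subsubsection{How estimation error enters}
The algorithm of \cite{yhts} optimizes its allocation for the empirical instance. Its analysis is linear in an estimation error of order $t^{-1/4}\sqrt{\log t}$, which sums to the remainder in \eqref{eq:old}. \textsf{PaV} instead learns its allocation from the evidence that it actually collects. By Lemma~\ref{lem:gain} and \eqref{eq:wald}, the estimates cost only their KL risk, which is locally quadratic in the error. The bonus $b_{t,i}$ prevents an arm from being neglected merely because it is still poorly predicted.

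\subsubsection{Statistics for stopping}
The threshold in \cite{yhts} contains a term proportional to $k\log t$. Our threshold is $\log(|\mc C|/\delta)$ on every space. This relies on drawing the arms at random, whereas \cite{yhts} uses deterministic tracking. Our converse bounds cover both kinds of algorithms.

\subsection{Questions that are not Settled Here}
The sharp rates in Corollary~\ref{cor:sharp} are worst-case statements up to constants. Particular instances, and particular problems, may have smaller remainders. For a general problem, our bounds on $k$ letters differ by the term $\sqrt L$ and the factor $\log(eL/k)$.

The predictor in Corollary~\ref{cor:smooth} is chosen for a known class. A wrong choice does not affect the error bound, but we do not prove adaptation to unknown smoothness. Finally, \textsf{PaV} enumerates $\mc C$, as does the algorithm of \cite{yhts}. Its constants have not been optimized, and we make no empirical claims.

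\section{Conclusion}\label{sec:conc}
We extended the achievability theorem of \cite{yhts} to general outcome spaces and made it non-asymptotic. Beyond $\log\frac1\delta$, the information that must be collected is at most of the order of $\sqrt{\log\frac1\delta}$ plus the redundancy of predicting one arm. For $N$-ary clustering with $3\le N<K$, both terms are necessary, on large finite alphabets and on H\"older classes.

\appendices
\section{Proof of Theorem~\ref{thm:nary}}\label{app:nary}
Put $J=N-1\ge2$ and $I=K-J\ge2$. Let $\sigma$ consist of the block $[I]$ and $J$ singletons. Call two arms in different blocks a \emph{cross pair}, and define
\[
G_{ij}(w)\triangleq\min_U\{w_iD(P_i\|U)+w_jD(P_j\|U)\}.
\]
Let $P\in\Lambda_\sigma$. If both arms of a cross pair are given a common law, the resulting vector satisfies some $\sigma'\ne\sigma$ in $\mc C$. Indeed, if $i\le I<j$, move $i$ to the block of $j$. If both arms are singletons, merge them and split arm $1$ from $[I]$. Conversely, every $\sigma'\ne\sigma$ puts some cross pair in one block. By \eqref{eq:g},
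\begin{align}
\min_{\sigma'\ne\sigma}g_P^{\sigma'}(w)=\min_{\text{cross pairs }\{i,j\}}G_{ij}(w). \label{eq:cross}
\end{align}

\subsection{Proof of Part (a)}
\emph{The instance.} In the finite case, let $\mu$ be uniform on $J$ letters, and let $\chi_j$ be the indicator of letter $j$. For $\mc H$, let $\mu$ be Lebesgue measure, and let $\chi_1,\dots,\chi_J$ be translates of a nonzero smooth bump with values in $[0,1]$, with disjoint supports inside the cube. Put $\psi_j=\chi_j-\frac1J\sum_l\chi_l$. Under $\mu$, the $\psi_j$ are exchangeable, have mean zero, and sum to zero. Hence $\int\psi_1\psi_2\,d\mu<0$.

Give arms $1,\dots,I$ the law $\mu$, and give arm $I+j$ the law $U_j$ with density $1+\epsilon\psi_j$. Fix $\epsilon\le\frac12$ so small that $U_j\in\mc P$ and
\begin{align}
D(U_1\|\mu)\le2D\big(U_1\,\|\,\tfrac12(U_1+U_2)\big). \label{eq:slack}
\end{align}
This is possible because, up to $O(\epsilon^3)$, the two sides are $\frac{\epsilon^2}2\int\psi_1^2\,d\mu$ and the strictly larger $\frac{\epsilon^2}4\int(\psi_1-\psi_2)^2\,d\mu$.

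The function $\Gamma(x,y)=\min_U\{xD(\mu\|U)+yD(U_j\|U)\}$ does not depend on $j$. Let $(x,y)$ maximize it over $x,y\ge0$ with $Ix+Jy=1$, and let $\Gamma^*$ be the maximum. Both coordinates are positive. With $W_j=(x\mu+yU_j)/(x+y)$, the partial derivatives of $\Gamma$ are $D(\mu\|W_j)$ and $D(U_j\|W_j)$. The Lagrange condition and homogeneity give
\begin{align}
D(\mu\|W_j)=I\Gamma^*,\qquad D(U_j\|W_j)=J\Gamma^*. \label{eq:kkt}
\end{align}
Allocate $x$ to each arm of $[I]$ and $y$ to each singleton. By \eqref{eq:slack}, a pair of singletons has $G_{ij}\ge yD(U_1\|\mu)\ge\Gamma^*$. So \eqref{eq:cross} gives $T^*(P)\ge\Gamma^*$. It suffices to show that $\Delta\triangleq\Gamma^*\E_P[\tau]-L\ge c\sqrt L$. We may assume $\E_P[\tau]<\infty$.

\emph{A small remainder forces all likelihood ratios to be near $L$.} For $i\in[I]$ and $j\in[J]$, let $Q^{ij}$ be obtained from $P$ by giving arms $i$ and $I+j$ the law $W_j$. Let $S^{ij}$ be the log-likelihood ratio of $P$ to $Q^{ij}$ at time $\tau$. Wald's identity and \eqref{eq:kkt} give $\sum_{i,j}\E[S^{ij}]=IJ\,\Gamma^*\E[\tau]$. Lemma~\ref{lem:com}(a), with $F=\{S^{ij}<L\}$, gives $\E[(L-S^{ij})_+]\le2$. Therefore
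\begin{align}
\E|S^{11}-S^{12}-S^{21}+S^{22}|\le\sum_{i,j}\E|S^{ij}-L|\le IJ(\Delta+4). \label{eq:rect}
\end{align}

\emph{This combination fluctuates.} The contributions of the singletons cancel, so the combination in \eqref{eq:rect} equals $M_\tau$, where
\[
M_t=\sum_{s\le t}\big(1\{A_s=1\}-1\{A_s=2\}\big)\log\frac{dW_2}{dW_1}(X_s).
\]
Under $\mu$, the logarithm is bounded and symmetric, with variance $\varsigma^2>0$. Thus $M$ is a martingale, and its steps at successive pulls of arms $1$ and $2$ are i.i.d.

Continue after $\tau$ by pulling arm $1$, and let $\nu$ be the time of the $n_\delta$th pull of an arm in $\{1,2\}$. Apply Lemma~\ref{lem:com}(b) with the law of arm $1$ changed to $U_1$. This gives $\PP_P[\tau<\nu]\le2\sqrt\delta$. By optional stopping and the Cauchy--Schwarz inequality,
\[
\E|M_\tau|\ge\E|M_{\min\{\tau,\nu\}}|\ge\E|M_\nu|-\varsigma\sqrt{n_\delta}\,(2\sqrt\delta)^{1/2}.
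\]
Since $M_\nu$ is a sum of $n_\delta$ i.i.d.\ steps, the central limit theorem gives $\E|M_\nu|\ge\frac12\varsigma\sqrt{n_\delta}$ for small $\delta$. Now \eqref{eq:rect} yields $\Delta\ge c\sqrt L$.

\subsection{Proof of Part (b)}
Part (a) gives the term $\sqrt L$, which dominates when $k$ is bounded. Theorem~\ref{thm:lower}(a) gives the other term when $k\ge c'L$, for any fixed $c'>0$. It remains to prove the bound $ck\log(eL/k)$ for $k'\le k\le c'L$, where $k'$ is a large constant and $c'$ is a small one. We use a mixture argument of the kind used for lower bounds on redundancy \cite{yb} and on the length of composite sequential tests \cite{pollak}.

\emph{The instances.} Let $m=\lfloor(k-N)/2\rfloor$ and $\epsilon=(8K)^{-1/2}$. Draw $\theta$ uniformly from $[\epsilon,2\epsilon]^m$. On the letters $(j,s)\in[m]\times\{\pm1\}$, put
\[
P_K^\theta(j,s)=\frac{1+s\theta_j}{2m},\qquad P_{K-1}^\theta(j,s)=\frac{1-s\theta_j}{2m}.
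\]
Give the other $N-2$ blocks point masses at distinct further letters. Let $U$ be uniform on $[m]\times\{\pm1\}$. Both arms above have the same divergence $D_\theta\in[\epsilon^2/2,4\epsilon^2]$ from $U$. Every other cross pair has mutually singular laws, so for such a pair
\begin{align}
G_{ij}(w)=w_i\log(1+w_j/w_i)+w_j\log(1+w_i/w_j). \label{eq:sing}
\end{align}
Using \eqref{eq:cross}, the uniform allocation, and $G_{K-1,K}(w)\le D_\theta$ on $\Sigma_K$, we get
\[
\epsilon^2/K\le T^*(P^\theta)\le1/(2K).
\]
We may assume that $\E_{P^\theta}[\tau]$ is bounded in $\theta$, since otherwise the remainder is infinite.

\emph{The remainder is at least a mutual information.} Put $\mc I=I(\theta;\mc F_\tau)$ and $L'=L-2$. Let $Q$ be obtained from $P^\theta$ by giving arms $K-1$ and $K$ the law $U$. It does not depend on $\theta$. On $\mc F_\tau$, the average of $D(\PP_{P^\theta}\|\PP_Q)$ equals $\mc I$ plus the divergence of the mixture from $\PP_Q$. The latter is at least $L'$ by Lemma~\ref{lem:com}(a). So for some $\theta$, the numbers $n_i=\E_{P^\theta}[N_i(\tau)]$ satisfy
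\[
(n_{K-1}+n_K)D_\theta\ge L'+\mc I.
\]
By \eqref{eq:basic} and \eqref{eq:cross}, every cross pair has $G_{ij}(n)\ge L'$. Replace $n_{K-1}$ and $n_K$ by their average. By concavity of \eqref{eq:sing}, the singular pairs still satisfy this inequality, and now $G_{K-1,K}(n)\ge L'+\mc I$. Define
\[
n'=\frac{L'}{L'+\mc I}\,n+\frac{\mc I}{L'+\mc I}\,(L',\dots,L').
\]
The value of \eqref{eq:sing} at $(L',L')$ is $2L'\log2\ge L'$. By concavity, $G_{ij}(n')\ge L'$ for every cross pair, including $\{K-1,K\}$. Hence $T^*(P^\theta)\sum_in_i'\ge L'$, which rearranges to
\begin{align}
T^*(P^\theta)\,\E_{P^\theta}[\tau]\ge L'+\mc I\big(1-KT^*(P^\theta)\big)\ge L-2+\mc I/2. \label{eq:mi}
\end{align}

\emph{The mutual information is large.} Apply Lemma~\ref{lem:com}(b) with the law of arm $K$ changed to $P_{K-1}^\theta$. For small $\delta$ and every $\theta$, arm $K$ is pulled at least $n_\delta$ times with probability at least $\frac34$. From its first $n_\delta$ outcomes $(j_t,s_t)$, form
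\[
\hat\theta_j=\frac m{n_\delta}\sum_ts_t1\{j_t=j\}.
\]
This estimate is unbiased, and $\E\|\hat\theta-\theta\|_2^2\le m^2/n_\delta$. By Markov's inequality, some $\mc F_\tau$-measurable estimate is therefore within distance $\rho=2m/\sqrt{n_\delta}$ of $\theta$ with probability at least $\frac12$.

A Euclidean ball of radius $\rho$ has volume at most $(2\pi e\rho^2/m)^{m/2}$, and the prior density is $\epsilon^{-m}$. The data processing inequality, applied to the event that the estimate is within $\rho$ of $\theta$, gives
\[
\mc I\ge\frac m4\log\frac{\epsilon^2n_\delta}{8\pi e\,m}-\log2.
\]
For $k'\le k\le c'L$ with suitable $k'$ and $c'$, this and \eqref{eq:mi} give a remainder of at least $ck\log(eL/k)$. Taking $\underline T$ to be the smallest of the three floors used completes the proof.

\section{Proofs of Corollaries~\ref{cor:finite}--\ref{cor:all}}\label{app:cor}
The estimators below are classical. We verify the accuracy condition of Definition~\ref{def:pred} directly. Throughout, $n=n_0+s$.

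\subsection{Proof of Corollary~\ref{cor:finite}}
Let $n\ge k$, let $N_a$ be the count of letter $a$ among $n$ outcomes from $U$, and let $f_s(a)=(N_a+1)/(n+k)$. Always $D(U\|f_s)\le\log(2n)$. Put $\lambda_a=nU(a)$ and
\[
Y_a=\lambda_a\log\frac{\lambda_a}{N_a+1}-\lambda_a+N_a+1\ge0.
\]
Then
\[
D(U\|f_s)=\log\Big(1+\frac kn\Big)-\frac kn+\frac1n\sum_aY_a\le\frac1n\sum_aY_a.
\]

Suppose first that the $N_a$ are independent Poisson variables with means $\lambda_a$. Let $\rho_a=N_a\log(N_a/\lambda_a)-N_a+\lambda_a$, with $\rho_a=0$ if $\lambda_a=0$. The Chernoff bound gives $\PP[\rho_a>x]\le2e^{-x}$. Since $(\sqrt{N_a}-\sqrt{\lambda_a})^2\le\rho_a$, the variable $V_a=(\sqrt{N_a+1}-\sqrt{\lambda_a})^2$ is at most $2\rho_a+2$. Using $\log x\le x-1$,
\[
Y_a\le\frac{(N_a+1-\lambda_a)^2}{N_a+1}\le V_a(2+\sqrt{V_a})^2\le C(1+\rho_a^2).
\]
Hence $\E[Y_a]\le C$. Moreover, all the $Y_a$ are at most $M=C\log^2n$ outside an event of probability $2kn^{-4}\le2n^{-3}$. We have $\E[e^{\min\{Y_a,M\}/M}]\le e^{2\E[Y_a]/M}$. By independence and Markov's inequality, $\sum_a\min\{Y_a,M\}\le Ck+3M\log n$ outside an event of probability $n^{-3}$.

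The multinomial law is the Poisson law conditioned on $\sum_aN_a=n$, an event of probability at least $1/(e\sqrt n)$. So for an absolute constant $C_1$, the choice $b_s=C_1(k+\log^3n)/n$ gives
\[
\E[(D(U\|f_s)-b_s)_+]\le3e\,n^{-5/2}\log(2n).
\]
Take $n_0=C_2k$ for a large absolute integer $C_2$. Then $(b_s)$ is nonincreasing, $b_0\le1$, and the predictor is accurate for all $U\in\mc P_k$. Its redundancy satisfies
\begin{align}
R(x)\le C\big(k\log(e+x/k)+\log^4(e+x)\big)\le C\big(k+\sqrt{kx}\big). \label{eq:Rk}
\end{align}
By the second bound and $T^*\le\log K$, every $x$ in the set in \eqref{eq:main} is at most $C(L+k)/(T^*)^2$. Substitute this into the first bound in \eqref{eq:Rk}, and use $\log^4(e+L)\le C\sqrt L$ and $\log^4(e+k)\le Ck$. This proves the corollary.

\subsection{Proof of Corollary~\ref{cor:smooth}}
Put $\gamma=\alpha/(2+\alpha)$. Let $\mc N\subseteq\mc P$ be an $n^{-1/(2+\alpha)}$-net with $\log|\mc N|\le An^\gamma$. Let $f_s$ maximize the likelihood of the $n$ outcomes over $\mc N$.

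Fix the true density $p\in\mc P$. For $f\in\mc N$, let $\xi_f=\log(p/f)$ and $D_f=D(p\|f)$. Then $|\xi_f|\le M\triangleq2\log H$, and \eqref{eq:omega} gives $\E[\xi_f^2]\le eMD_f$. With $a=1/(2eM)$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields
\[
\E[e^{-a\xi_f}]\le e^{-aD_f/2},\qquad\E[e^{a\xi_f}]\le e^{3aD_f/2}.
\]
Let $y=\log(2|\mc N|n^2)$. By the Chernoff and union bounds, with probability at least $1-n^{-2}$,
\[
\tfrac12nD_f-y/a\le\sum_{t=1}^n\xi_f(X_t)\le\tfrac32nD_f+y/a\qquad\text{for all }f\in\mc N.
\]
The estimator $f_s$ minimizes the middle sum, and $D_f\le H\|p-f\|_2^2$. On this event, therefore,
\[
D(p\|f_s)\le3\min_{f\in\mc N}D_f+\frac{4y}{an}\le C_1n^{\gamma-1}\triangleq b_s.
\]
Off this event, $D(p\|f_s)\le M$. A large constant $n_0$ thus gives an accurate predictor with $b_0\le1$ and $R(x)\le C(1+x^\gamma)$.

Every $x$ in the set in \eqref{eq:main} is then at most $C(L/T^*+(T^*)^{-1/(1-\gamma)})$. Substituting this into $R$ and using $\gamma/(1-\gamma)=\alpha/2$ proves the bound.

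For $\mc H$, we use the theorem of Kolmogorov and Tikhomirov \cite{kt}: for $\epsilon\le1$, the ball of radius $H$ in $C^\beta([0,1]^d)$ is covered by at most $\exp(A\epsilon^{-d/\beta})$ sup-norm balls of radius $\epsilon$, where $A=A(\beta,d,H)$. Moving the centers into $\mc H$ at most doubles the radius.

\subsection{Proof of Corollary~\ref{cor:all}}
Choose successively finer finite partitions $\Pi_k$ of $\mc X$ that generate its $\sigma$-algebra, where $\Pi_k$ has at most $k$ cells. Let $r=\lceil\sqrt L\,\rceil+1$. For each $j\ge0$, create a copy of the algorithm of Corollary~\ref{cor:finite} that sees outcomes quantized by $\Pi_{r+j}$ and has error parameter $\delta2^{-j-1}$.

Copy $0$ receives all pulls whose times are not multiples of $r$. The pull at time $ir$ goes to copy $j\ge1$, where $2^{j-1}$ is the largest power of two dividing $i$. Every copy is thus scheduled infinitely often. The first copy to stop gives the output. Every quantization of $P$ satisfies $\sigma_P$, so Theorem~\ref{thm:upper}(a) bounds the total error probability by $\delta$.

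The KL divergence of two laws restricted to a generating sequence of successively finer finite partitions increases to their KL divergence \cite{gray}. Apply this to each term of $g_P^\sigma(w^*)$. For large $k$, the quantized vector $P^{(k)}$ is then an instance, and $\liminf_kT^*(P^{(k)})\ge T^*(P)$. In particular, for each $\delta$, some copy stops almost surely.

Copy $0$ receives at least a fraction $1-1/r$ of the pulls, and its alphabet size $r$ tends to infinity and is $o(L)$. Corollary~\ref{cor:finite} therefore gives $\limsup_{\delta\to0}\E_P[\tau]/L\le1/T^*(P)$. The matching lower bound follows from \eqref{eq:basic}.

\end{document}
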